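\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\AGL}{AGL}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Enc}{Enc}

\title{On the Exchange Rate between Width, Precision, and Depth\\ in Multi-Layer SSMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

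\begin{document}
\maketitle

\begin{abstract}
We determine how much width a state-space model (SSM) needs to make up for lost precision. We work in the ring model of Zubi\'c, Li, Wang, and Scaramuzza, where precision $p$ means arithmetic modulo $2^p$. They showed that width and precision cannot be exchanged at an equal bit budget. We prove that, for fixed $L$, $p$, and $P>Lp$, the least width at which $L$ layers of precision $p$ exactly simulate every layer of width $w$ and precision $P$ is
\[
(1+o(1))\,\frac{w^k}{k!},\qquad k=2^{\lceil P/L\rceil-p},
\]
as $w\to\infty$. Up to constant factors, each bit removed from the simulator therefore squares its width. The lower bound allows dense, time-dependent transitions, arbitrary readouts, and states that depend on the whole input history. Its main step is a construction of inputs that force a narrow affine layer to forget. We also obtain a sharp depth hierarchy, and show that no amount of precision or depth saves a single dimension.
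\end{abstract}

\section{Introduction}

State-space models (SSMs) such as S4 and Mamba summarize a stream in a hidden state that is updated by affine maps \citep{gu2022,gu2024}. A layer with $w$ coordinates of $P$ bits holds $wP$ bits. For a general streaming algorithm, only this total matters. For an SSM, the division into coordinates also matters, because it decides which updates are affine.

\citet[Section~7]{zubic2026a} made this precise for machines over $\Z/2^p\Z$. They proved that one coordinate of $pw$ bits cannot simulate $w\ge2$ coordinates of $p$ bits. In the other direction, they proved that three one-bit coordinates cannot simulate one three-bit coordinate, and noted that this example falls short of a classification. They also showed that input-interleaved chain-of-thought removes both obstructions.

Both impossibility results compare machines with exactly the same number of bits. They are consistent with a small surplus of width or depth restoring the equivalence. This leads to a quantitative question: \emph{how much width does one bit of precision cost, and how much of that cost can depth absorb?}

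\paragraph{This work.}
Let $W_L(w,P,p)$ be the least width at which $L$ layers of precision $p$ can simulate every layer of width $w$ and precision $P$. Throughout, put
\begin{equation}\label{eq:k}
\kappa=\max\{0,\lceil P/L\rceil-p\},\qquad k=2^\kappa .
\end{equation}
We prove the following.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item \textbf{Each lost bit squares the width (Theorem~\ref{thm:lower}).}
For fixed $L,p$ and $P>Lp$, we have $W_L(w,P,p)\ge(1-o(1))w^k/k!$. The error term is explicit, so $k$, $L$, and $P$ may also grow with $w$.

\item \textbf{A matching construction (Theorem~\ref{thm:upper}).}
Width $\binom{w+k}{k}-1+wk$ always suffices. Thus the exponent and the leading constant in (i) are both optimal.

\item \textbf{A sharp depth hierarchy (Corollary~\ref{cor:depth}).}
For all $L$ and $p$, some affine recurrences need width at most $2w$ with $L+1$ layers of precision $p$, and width $\Theta(w^{2^{\lceil p/L\rceil}})$ with $L$ such layers.

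\item \textbf{Precision and depth buy no width (Theorem~\ref{thm:all}).}
For all parameters, $W_L(w,P,p)\ge\max\{w,k\}$. This gives the exact one-layer cost of simulating a scalar, and completes the equal-budget classification (Corollary~\ref{cor:scalar}).
\end{enumerate}

\paragraph{Techniques.}
Counting states or transition maps gives only bounds linear in $w$. Rank arguments do better when the simulator stores a fixed encoding of the simulated state. A general simulator need not do so. It may keep partial records of its history and combine them in a nonlinear readout. Most of our proof is spent removing this freedom.

We find input words that erase a block of simulated coordinates and also destroy what the first layer has recorded about that block. These words come from a low-degree family in which one singular map is a signed sum of invertible maps. The invertible members are used to cancel the error of the singular one. Each round squares the error ideal, so logarithmically many rounds make the erasure exact.

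Exact erasure lets us impose the symmetries of a ternary tree on the layer. A parity argument on a binary subtree with $k$ leaves then yields a change in the high-order bits that the layer cannot see. We freeze that layer and repeat with the next.

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and the model. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:upper} the construction, and Section~\ref{sec:all} the bounds valid at every width. Section~\ref{sec:discussion} discusses scope and open problems. Every statement that is only sketched in the main text is proved in Appendices~\ref{app:lower}--\ref{app:all}, using the published results listed in Appendix~\ref{app:tools}.

\section{Related Work}\label{sec:related}

\paragraph{Expressiveness of state-space models.}
SSMs have been studied through circuit complexity \citep{merrill2024} and formal languages \citep{sarrof2024}. \citet{shakerinava2026} characterize the groups that diagonal SSMs of a given depth track at finite precision. Dense transitions can implement any finite automaton by one-hot encoding, so for them the question is the width required. Our Theorem~\ref{thm:all} uses the classical analysis of groups in a cascade \citep{krohn1965}. The invariants used there, element orders and simple sections, do not detect the growth $w^k$.

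\paragraph{Width, precision, and resource tradeoffs.}
The closest results are Theorems~5 and~6 of \citet{zubic2026a}, whose model and universal-machine idea we adopt. In later work, \citet{zubic2026b} show that directly realizing a $B$-state transition map takes total dimension $B-1$ in the worst case. That result concerns a fixed encoding of the states. For transformers, \citet{chakrabarti2026} prove separations caused by a single bit of precision. We know of no earlier lower bound on $W_L(w,P,p)$ that is superlinear in $w$ for fixed $P$.

\paragraph{Arithmetic modulo prime powers.}
Replacing a count modulo a prime power by binomial coefficients modulo the prime is a standard device \citep{beigel1990,buntrock1992}. Our construction adapts it, and we claim no novelty for that idea. Related ranks appear in work on the digits of integer matrices \citep{elsheikh2014} and on Kakeya sets \citep{dhar2021,arsovski2024}.

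\paragraph{Representations of finite semigroups.}
A one-layer simulator with a fixed encoding is essentially a faithful representation of a matrix monoid. Least dimensions of faithful representations are studied by \citet{mazorchuk2012}. Our Lemma~\ref{lem:support} is modeled on the vanishing of cross-effects of polynomial functors \citep{eilenberg1954}. For a general simulator, the matrix monoid is only a quotient of the semigroup being represented. Lemmas~\ref{lem:poly} and~\ref{lem:erase} address this difference. The latter follows the familiar pattern of lifting through square-zero ideals, with the added constraint that every correction must be a product of available inputs.

\section{Preliminaries}\label{sec:prelim}

Write $R_p=\Z/2^p\Z$. All parameters are positive integers, and logarithms have base two.

\begin{definition}[Multi-layer SSM in the ring model]\label{def:ssm}
An \emph{$(L,W,p)$-machine} has states $h_{\ell,t}\in R_p^W$ for $1\le\ell\le L$, with fixed initial values. On a stream $x_1,\dots,x_n$, it sets $y_{0,t}=\emb(x_t,t)$ and computes
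\[
h_{\ell,t}=A_{\ell,t}h_{\ell,t-1}+b_{\ell,t},\qquad
y_{\ell,t}=\out_{\ell,t}(h_{\ell,t},y_{\ell-1,t}).
\]
The matrix $A_{\ell,t}$ and the vector $b_{\ell,t}$ have entries in $R_p$ and are arbitrary functions of $\ell,t,n$, and $y_{\ell-1,t}$. The embedding, the readouts, and the dimension of the vectors $y_{\ell,t}$ are unrestricted. The output at time $t$ is $y_{L,t}$.
\end{definition}

This is the model of \citet{zubic2026a}, with their input term $B_{\ell,t}y_{\ell-1,t}$ written as an offset. A constant coordinate in $y_{\ell-1,t}$ makes the two forms equivalent.

\begin{definition}[Simulation width]
One machine \emph{simulates} another if their outputs agree at every step of every finite stream. We write $W_L(w,P,p)$ for the least $W$ such that every $(1,w,P)$-machine is simulated by an $(L,W,p)$-machine.
\end{definition}

\paragraph{The hard machine.}
All our lower bounds concern the $(1,w,P)$-machine $\mathcal U_{w,P}$ whose tokens are the affine self-maps of $R_P^w$. It applies each token to its state $v$ and outputs the result.

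\begin{remark}[Scope of the model]
Arithmetic wraps around modulo a power of two, and no thought tokens are allowed. The simulator's parameters may depend on the stream length, but its width, precision, and depth may not.
\end{remark}

\section{Lower Bounds for Multi-Layer Simulation}\label{sec:lower}

\begin{theorem}[Width lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $P>Lp$, let $k$ be as in \eqref{eq:k}, and put $\Delta=CLk^5\log(2Pw)$. If $w\ge2\Delta$, then
\[
W_L(w,P,p)\ \ge\ \frac{(w-\Delta)^k}{k!}.
\]
\end{theorem}

\paragraph{Proof roadmap.}
\emph{(1) Removing time:} a simulator yields a finite semigroup of cascade maps (Lemma~\ref{lem:tracker}).
\emph{(2) Low degree:} a narrow layer has no $k$-fold interactions between blocks of coordinates (Lemma~\ref{lem:support}).
\emph{(3) Forgetting:} after giving up a few coordinates, we can erase blocks exactly (Lemmas~\ref{lem:poly} and~\ref{lem:erase}).
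\emph{(4) Elimination:} the first layer can then be removed at a cost of $p+\kappa-1$ bits of simulated precision (Lemmas~\ref{lem:collision} and~\ref{lem:eliminate}).

\subsection{\texorpdfstring{SSM $\Rightarrow$ finite semigroup}{SSM => finite semigroup}}

\begin{definition}[Tracker]
Fix $W$ and $p$. Let $U$ be a free $R_{P'}$-module of rank $N$. An \emph{$L$-layer tracker of size $N$ and precision $P'$} consists of a semigroup $\cS$ of self-maps of $(R_p^W)^L\times U$ and a nonempty invariant set $\Omega$, subject to two conditions.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Each $x\in\cS$ updates $h_\ell$ by an affine map that depends only on $x$ and $h_1,\dots,h_{\ell-1}$. It updates $v\in U$ by an affine map $\phi(x)$.
\item On $\Omega$, the value $v$ is a function of $(h_1,\dots,h_L)$.
\end{enumerate}
The tracker is \emph{rich} if every $\phi(x)$ is linear, these maps induce all endomorphisms of $U/2U$, and some point of $\Omega$ has $v\notin2U$. We allow $L=0$.
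\end{definition}

\begin{lemma}[Removing time dependence]\label{lem:tracker}
If an $(L,W,p)$-machine simulates $\mathcal U_{w,P}$, then there is an $L$-layer tracker of size $w$ and precision $P$ in which $\phi(\cS)$ contains every affine map. Restricting to those $x$ with $\phi(x)$ linear gives a rich tracker.
\end{lemma}

\begin{proof}[Proof sketch]
Color each time interval by the set of maps that inputs can induce across it. A monochromatic triangle gives a set closed under composition. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Forcing a narrow layer to forget}\label{sec:forget}

\paragraph{Standing assumptions.}
For the rest of this section and in Appendix~\ref{app:lower}, assume that $k\ge2$, $w\ge2\Delta$, and $W<(w-\Delta)^k/k!$. Fix a prime $s$ with $2k^2<s<4k^2$, and put
\[
q=2^s,\qquad D=W+1+w,\qquad m=p+\kappa-1.
\]
Each lemma is asserted only when the sizes in its hypothesis and conclusion lie in $[w-\Delta/2,w]$. For sufficiently large $C$, every $N$ in this interval satisfies
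\begin{equation}\label{eq:small}
D<\frac{(N-ks)^k}{k!}\le\binom Nk,\qquad D^2<2^{N/s}.
\end{equation}
Indeed, $N-ks\ge(w-\Delta)+\Delta/4$, so the binomial theorem gives $(N-ks)^k/k!>W+\Delta w/8>D$. The second bound follows from $D<w^k$ and $N\ge\Delta$.

\begin{definition}[Cover]
Let $V$ be an abelian group generated by at most $D$ elements, with $2^PV=0$. A \emph{cover of size $N$} is a multiplicative semigroup $\cM\subseteq\End(V)$ with a surjective homomorphism $\psi:\cM\to\End(\F_2^N)$. We say that $x$ \emph{lifts} $\psi(x)$.

For an idempotent $f\in\cM$, the \emph{corner} $f\cM f$ acts on $fV$ and maps onto $\End(\im\psi(f))$. It is again a cover. A \emph{subcover} is a submonoid of a corner that still maps onto $\End(\im\psi(f))$. Inside a subcover we write $1$ for its identity $f$.
\end{definition}

In our application, $V$ holds the first layer of the simulator together with the simulated state. The map $\psi$ records the action on the simulated state modulo two.

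\paragraph{Blocks.}
When $N=rs$, identify $\F_2^N$ with $\F_q^r$, and call the $r$ coordinates \emph{blocks}. Let $d_i(\tau)$ multiply block $i$ by $\tau\in\F_q$. Thus $e_i=d_i(0)$ erases that block. The maps $d_i(\tau)$ with $\tau\ne0$ generate the diagonal group $T\cong(\F_q^\times)^r$, which has odd order.

Suppose a group $\Gamma$ of automorphisms of $V$ maps onto $\GL_N(\F_2)$ with kernel a $2$-group. Then $T$ lifts isomorphically to a subgroup $\tilde T$ of $\Gamma$ (Fact~\ref{fact:sz}). For a subgroup $X$ of odd order, let $\av(X)=|X|^{-1}\sum_{x\in X}x$, an idempotent of $\End(V)$. For a set $B$ of blocks, put
\[
\eps_i=\av\{\tilde d_i(\tau):\tau\ne0\},\qquad
\eps_B=\prod_{i\in B}\eps_i,\qquad e_B=\prod_{i\in B}e_i .
\]
The operator $\eps_i$ is an ideal erasure: it kills every component of $V$ that responds to rescaling block $i$. It is defined as a sum, so it need not belong to $\cM$.

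\begin{lemma}[No $k$-fold interactions]\label{lem:support}
In this setting, $\prod_{i\in B}(\tilde d_i(\tau)-1)=0$ whenever $|B|\ge k$ and $\tau\ne0$.
\end{lemma}

\begin{proof}[Proof sketch]
Otherwise some character of $T$ involves at least $k$ blocks. Permuting blocks and applying field automorphisms produces more than $D$ distinct characters. See Appendix~\ref{app:lower}.
\end{proof}

\begin{definition}[Polynomial and erasing covers]
Let $\cN$ be a cover of size $rs$ that contains the identity map, and let $\cA$ be the ring spanned by $\cN$. The cover is \emph{polynomial} if there are a nilpotent ideal $J\ni2$ of $\cA$ and a map $\rho:\End(\F_2^{rs})\to\cA/J$, polynomial of degree less than $s$ in the matrix entries, such that
\[
x+J=\rho(\psi(x))\qquad\text{for all }x\in\cN.
\]
A polynomial cover is \emph{erasing} if, for some lift of $T$ to its unit group, every $\eps_i$ belongs to $\cN$ and lifts $e_i$.
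\end{definition}

In a polynomial cover, $\rho$ is multiplicative, and the lifts of $1$ lie in the $2$-group $1+J$. Hence the units are exactly the lifts of invertible matrices, and Lemma~\ref{lem:support} applies to the unit group. A corner of a polynomial cover is polynomial whenever its size is divisible by $s$.

\begin{lemma}[Polynomial subcover]\label{lem:poly}
A cover of size $N$ has a polynomial subcover of size at least $N-s^2-2s$.
\end{lemma}

\begin{proof}[Proof sketch]
On composition factors, the unit group splits into $\GL_N(\F_2)$ and a commuting factor. A low-degree family of lifts forces the first factor to act by low-degree polynomials. Passing to a corner makes the second factor constant. See Appendix~\ref{app:lower}.
\end{proof}

\begin{lemma}[Exact erasure]\label{lem:erase}
A polynomial cover of size $N$ has an erasing corner of size at least $N-s^2\lceil\log(PD)\rceil$.
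\end{lemma}

\begin{proof}[Proof sketch]
Every lift of $e_i$ equals $\eps_i$ modulo $J$. Using $s$ blocks as scratch space, we turn erasures that are correct modulo an ideal into erasures that are correct modulo its square. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Eliminating one layer}

Call a cover a \emph{layer cover} if $V=V_1\oplus U$, both summands are invariant, $2^pV_1=0$, and $\psi$ is the action on $U/2U$. A subcover with identity $f$ inherits this structure, with summands $fV_1$ and $fU$.

\begin{lemma}[An invisible update]\label{lem:collision}
An erasing layer cover of size $N$ has an erasing corner, of size at least $N-k^2s$, containing an element $x$ with the following property. It acts as $1$ on the first summand of the corner and as $1+2^m\nu$ on the second, where $\nu$ is an endomorphism whose reduction modulo two is neither $0$ nor $1$.
\end{lemma}

\begin{proof}[Proof sketch]
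Spread one block over the leaves of a ternary tree of depth $\kappa$, rescale the $k$ leaves of a binary subtree, and merge. The interaction of all $k$ leaves vanishes. The other nonempty interactions occur in equal pairs. The result is trivial modulo two, and its $2^{p-1}$-th power is the required element. See Appendix~\ref{app:lower}.
\end{proof}

\begin{lemma}[Layer elimination]\label{lem:eliminate}
There is an absolute constant $C_0$, independent of $C$, such that the following holds. Suppose a rich tracker has $L'\ge1$ layers, size $N$, and precision $P'$, where $m<P'\le P$. Then there is a rich tracker with $L'-1$ layers, size at least $N-C_0k^5\log(2Pw)$, and precision $P'-m$.
\end{lemma}

\begin{proof}[Proof sketch]
Erase all blocks but one. Use the invisible update to write into the high-order bits of the erased blocks. We can then apply linear maps to these blocks while the first layer stays constant. See Appendix~\ref{app:lower}.
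\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C\ge2C_0$ large enough for \eqref{eq:small}, and suppose a simulator has width $W<(w-\Delta)^k/k!$. Lemma~\ref{lem:tracker} gives a rich tracker. Since $m=\lceil P/L\rceil-1$, we have $Lm<P$. Apply Lemma~\ref{lem:eliminate} $L$ times. The total loss in size is at most $\Delta/2$, as the standing assumptions require.

We obtain a rich tracker with no layers and positive precision, so $v$ is constant on $\Omega$. But some point of $\Omega$ has $v\notin2U$, and some element of $\cS$ sends this value into $2U$. This is a contradiction.
\end{proof}

\section{Matching Upper Bound}\label{sec:upper}

\begin{theorem}[Simulation by binomial coordinates]\label{thm:upper}
For all $w,P,p,L$,
\[
W_L(w,P,p)\le\binom{w+k}{k}-1+wk .
\]
When $L=1$, the term $wk$ may be omitted.
\end{theorem}

\begin{proof}[Proof sketch]
Give each layer one digit $z$ of the simulated state in base $2^{p+\kappa}$. It stores the products of binomial coefficients in $z$ of total degree at most $k$, modulo $2^p$. These evolve affinely and determine the digit. Another $wk$ coordinates hold the previous digit, from which higher layers compute carries. See Appendix~\ref{app:upper}.
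\end{proof}

\subsection{Exchange rate and depth hierarchy}

\begin{corollary}[Exchange rate]\label{cor:rate}
For fixed $L,p$ and $P>Lp$, we have $W_L(w,P,p)=(1+o(1))w^k/k!$ as $w\to\infty$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. Here $k\ge2$ is fixed and $\Delta=O(\log w)$.
\end{proof}

\begin{corollary}[Depth hierarchy]\label{cor:depth}
Fix $L$ and $p$, and let $P=(L+1)p$. Then $W_{L+1}(w,P,p)\le2w$, whereas $W_L(w,P,p)=(1+o(1))w^k/k!$ with $k=2^{\lceil p/L\rceil}$.
\end{corollary}

\begin{proof}
In \eqref{eq:k}, depth $L+1$ gives $\kappa=0$ and depth $L$ gives $\kappa=\lceil p/L\rceil$.
\end{proof}

For example, an $8$-bit layer of width $w$ is simulated by two $4$-bit layers of width $2w$. A single $4$-bit layer needs width $\Theta(w^{16})$.

\section{Width versus Precision at Every Width}\label{sec:all}

The next bound needs no assumption on the size of $w$. It also covers simulators with more precision than the machine they simulate.

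\begin{theorem}[Bounds for all parameters]\label{thm:all}
For all $w,P,p,L$, we have $W_L(w,P,p)\ge\max\{w,k\}$. In particular, $W_L(w,P,p)=w$ whenever $p\ge P$.
\end{theorem}

\begin{proof}[Proof sketch]
A simple group tracked by a cascade must occur in one of its layers, which gives $W\ge w$. Comparing orders of $2$-elements gives $W\ge k$. See Appendix~\ref{app:all}.
\end{proof}

\begin{corollary}[Scalars and equal bit budgets]\label{cor:scalar}
For $P\ge p$, we have $W_1(1,P,p)=2^{P-p}$. Hence $(1,w,p)$-machines simulate all $(1,1,pw)$-machines if and only if $w=1$ or $(p,w)=(1,2)$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:all} coincide for one layer and a scalar simulated state. The inequality $2^{p(w-1)}\le w$ holds exactly in the stated cases.
\end{proof}

Theorem~6 of \citet{zubic2026a} is the case $(p,w)=(1,3)$.

\section{Discussion}\label{sec:discussion}

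\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\small
\textbf{Takeaways for exact simulation in the ring model.}
\begin{itemize}
\item \textbf{Width replaces precision at a doubly exponential cost.} A deficit of $\kappa$ bits per layer raises the width to the power $2^\kappa$.
\item \textbf{Depth replaces precision at a linear cost.} $L$ layers of $p$ bits simulate $Lp$ bits at linear width. One more bit forces quadratic width.
\item \textbf{Neither replaces width.} The simulator always needs at least $w$ coordinates per layer.
\end{itemize}
\end{minipage}}
\end{center}

\paragraph{Interpreting the lower bound.}
The hard machine is itself a single affine layer. Its state has $wP$ bits, and the effect of any input block is described by $O(w^2P)$ bits. A lower bound based on communicating block summaries therefore cannot exceed the latter quantity. With input-interleaved thought tokens, only total memory matters \citep[Proposition~2]{zubic2026a}. The cost $w^k$ comes from having to perform carries by affine maps over a smaller ring.

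\paragraph{Limitations.}
The lower bounds concern exact simulation on streams of every length. The streams supplied by the proof can be extremely long, and we claim no bound for streams of polynomial length. The results do not cover rounding or saturating arithmetic. The construction uses unrestricted readouts and says nothing about training. Finally, Theorem~\ref{thm:lower} depends on the classification of finite simple groups through Fact~\ref{fact:fitting}.

\subsection*{Open problems}
\begin{enumerate}[leftmargin=2.5em,label=\textbf{Q\arabic*.}]
\item \textbf{Short streams.} Does the same exchange rate hold on streams of length polynomial in $w^k$?
\item \textbf{The remaining parameters.} What is $W_L(w,P,p)$ when $k$ is comparable to $w$ or larger? When $p<P\le Lp$, where between $w$ and $2w$ does it lie?
\item \textbf{Invertible transitions.} Our proof relies on singular tokens. Does the exponent drop if all simulated transitions are invertible?
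\end{enumerate}

\section{Conclusion}

In the ring model, the cost of simulating a high-precision layer is governed by the number $\kappa$ of bits missing from each simulating layer. When $\kappa\ge1$, width $(1+o(1))w^{2^\kappa}/(2^\kappa)!$ is necessary and sufficient. Time-dependent parameters and history-dependent states do not improve even the leading constant of the binomial encoding.

\appendix

\section{Standard Tools}\label{app:tools}

\begin{fact}[Schur--Zassenhaus; see \citealp{aschbacher2000}]\label{fact:sz}
Let $Y$ be a normal $2$-subgroup of a finite group $\Gamma$. Every odd-order subgroup $X$ of $\Gamma/Y$ lifts isomorphically to a subgroup $\tilde X$ of $\Gamma$, and any two lifts are conjugate under $Y$.
\end{fact}

The conjugacy statement has two consequences. A lift of $X$ can be chosen to contain a prescribed lift of a subgroup of $X$. Also, an element of $\Gamma/Y$ that centralizes $X$ has a preimage that centralizes $\tilde X$.

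\begin{fact}[\citealp{feit1978,landazuri1974}]\label{fact:ft}
Let $N\ge5$ and let $\ell$ be an odd prime. If the simple group $\GL_N(\F_2)$ is a quotient of a subgroup of $\GL_d(\F_\ell)$, then $d\ge2^{N/2}$.
\end{fact}

In detail, Feit and Tits show that such a simple quotient either has a nontrivial projective representation of degree at most $d$ in characteristic $\ell$, or embeds in $\mathrm{Sp}_{2j}(\F_2)$ with $2^j\le d$. In the first case, Landazuri and Seitz give $d\ge2^{N-1}-1$. In the second, $2j\ge N$.

\begin{fact}[See \citealp{aschbacher2000,kleidman1990}]\label{fact:fitting}
A \emph{component} of a finite group is a subnormal quasisimple subgroup. It commutes with every subnormal subgroup that does not contain it. The product $F^*$ of the Fitting subgroup and all components contains its own centralizer. The outer automorphism group of a finite quasisimple group is solvable. For $N\ge5$, the Schur multiplier of $\GL_N(\F_2)$ is trivial.
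\end{fact}

\begin{fact}[\citealp{steinberg1963,green1980}]\label{fact:irreps}
The irreducible representations of $\GL_N(\F_2)$ over $\F_2$ are absolutely irreducible. They are the representations $(E_\lambda,\rho_\lambda)$ indexed by integer vectors $\lambda$ with $\lambda_N=0$ and $\lambda_i-\lambda_{i+1}\in\{0,1\}$. The entries of $\rho_\lambda$ are polynomials over $\F_2$ of degree $\sum_i\lambda_i$, and $\rho_\lambda$ is multiplicative on all $N\times N$ matrices over $\overline{\F}_2$. Every permutation $\mu$ of $\lambda$ is a weight: on some nonzero vector, each $\operatorname{diag}(z_1,\dots,z_N)$ acts by $\prod_i z_i^{\mu_i}$.
\end{fact}

We also use four elementary observations. We write $x^\infty$ for the idempotent power of an element $x$ of a finite semigroup.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item Commuting idempotents that agree modulo a nilpotent ideal are equal.
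\item In characteristic two, a polynomial of degree less than $s$ sums to zero over $\F_2^s$. The degree of a function on $\F_q$ always means its degree in the $s$ bits of the argument.
\item If $e\ne1$ is a coordinate projection of $\F_2^N$, the maps $ege$ with $g$ invertible generate $\End(\im e)$. Indeed, they include all invertible maps of $\im e$ and a projection of corank one.
\item In a cover, let $f$ be an idempotent lift of an idempotent $e$, chosen with $|fV|$ minimal. In the corner $f\cM f$, every lift $x$ of an invertible map is a unit, because minimality forces $x^\infty=f$. We call this a \emph{minimal corner over $e$}.
\end{enumerate}

\section{Deferred Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:tracker}]
Fix a stream length $n$. A configuration consists of the simulator's $L$ states and the state $v$ of $\mathcal U_{w,P}$. For $0\le i<j<n$, let $\cS_{ij}$ be the set of maps on configurations induced by inputs in positions $i+1,\dots,j$. These maps have the form required of a tracker.

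The number of possible sets $\cS_{ij}$ is bounded independently of $n$. For large $n$, Ramsey's theorem gives $i<j<l$ with $\cS_{ij}=\cS_{jl}=\cS_{il}$. Call this set $\cS$. Since $\cS_{il}=\cS_{jl}\cS_{ij}$, it is a semigroup. Clearly $\phi(\cS)$ contains every affine map.

Let $\Omega$ be the set of configurations reachable at time $j$. It is obtained by applying $\cS$ to those reachable at time $i$, so it is invariant. Fill all positions after $j$ with the identity token. The simulator must then output the value of $v$ at time $j$, so its states at that time determine $v$. Every value of $v$ occurs in $\Omega$, which gives the last assertion.
\end{proof}

\paragraph{Composition factors.}
For a group $\Gamma$ of automorphisms of $V$, let $\bar V$ be the direct sum of the composition factors of the $\Gamma$-module $V/2V$. It has dimension at most $D$ over $\F_2$. The ring spanned by $\Gamma$ acts on $\bar V$, and we write $\bar x$ for the action of $x$. The kernel of $x\mapsto\bar x$ contains $2$. It is nilpotent, because a product of $D$ of its elements maps $V$ into $2V$. Every normal $2$-subgroup of $\Gamma$ acts trivially on $\bar V$.

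\begin{proof}[Proof of Lemma~\ref{lem:support}]
Since $\tilde d_i(\tau)-1=(\tilde d_i(\tau)-1)(1-\eps_i)$, it suffices to show that the idempotent $\prod_{i\in B}(1-\eps_i)$ is zero. If it is nonzero, it acts nontrivially on $\bar V$. Then $\bar V\otimes\F_q$ contains a character of $T$ that is nontrivial on exactly $j$ blocks, for some $k\le j\le r$.

The action on $\bar V$ factors through $\GL_N(\F_2)$. Hence the set of characters that occur is invariant under permuting the blocks, and under applying $\tau\mapsto\tau^2$ in any one block. A nontrivial character of $\F_q^\times$ is not fixed by squaring. As $s$ is prime, its orbit has size $s$. Therefore
\[
D\ge s^j\binom rj .
\]
The right side is log-concave in $j$, so it is smallest at $j=k$ or $j=r$. Its values there are at least $(N-ks)^k/k!$ and $2^{N/s}$, respectively. Both exceed $D$ by \eqref{eq:small}.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
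Let a group $\Gamma$ of automorphisms of $V$ map onto $G=\GL_N(\F_2)$ by $\psi$. Then $\psi$ factors through the image $\bar\Gamma$ of $\Gamma$ on $\bar V$, and $\bar\Gamma=K\times H$, where $H=\ker(\psi|_{\bar\Gamma})$ and $K\cong G$. The preimage $\Gamma_0$ of $K$ in $\Gamma$ maps onto $G$ with kernel a $2$-group.
\end{lemma}

\begin{proof}
The kernel of $\Gamma\to\bar\Gamma$ is a normal $2$-subgroup, so $\psi$ kills it. The group $\bar\Gamma$ has order at most $2^{D^2}$ and no nontrivial normal $2$-subgroup.

Let $G_0$ be minimal among the normal subgroups of $\bar\Gamma$ that map onto $G$. If a normal subgroup $X$ maps onto $G$, then so does $[G_0,X]\le G_0\cap X$. Hence $G_0=[G_0,X]\le X$. In particular, $G_0$ is perfect.

Consider a representation of $\bar\Gamma$ of dimension at most $D^2$ over a prime field of odd characteristic. By Fact~\ref{fact:ft} and \eqref{eq:small}, its kernel is not contained in $H$. The kernel therefore maps onto $G$, and so contains $G_0$.

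Apply this first to the Frattini quotient of each Sylow subgroup of the Fitting subgroup. Automorphisms of an $\ell$-group that are trivial on its Frattini quotient form an $\ell$-group. Since $G_0$ is perfect, it centralizes the Fitting subgroup.

Apply it next to the permutation representation on the components, of which there are at most $D^2$. Thus $G_0$ normalizes each component. Being perfect, it induces inner automorphisms on each, by Fact~\ref{fact:fitting}. Every element of $G_0$ is therefore a product of elements of components and an element that centralizes $F^*$. Hence $G_0\le F^*$.

The Fitting subgroup maps trivially to $G$, so some component $K$ maps onto $G$. It is a perfect central extension of $G$, and hence $K\cong G$. It is not contained in $H$, so it commutes with $H$. This gives $\bar\Gamma=K\times H$, and the last assertion follows.
\end{proof}

\paragraph{A low-degree family of lifts.}
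Both of the next two main proofs use the following family. Fix $\theta\in\F_q\setminus\F_2$, a set $S$ of $s$ blocks, and a block $j\notin S$. Put $B=S\cup\{j\}$. Let $(\beta_i)_{i\in S}$ be a basis of $\F_q$ over $\F_2$. For $a\in\{0,1\}^S$, put
\[
\tau(a)=\sum_{i\in S}a_i\beta_i,\qquad t_a=\prod_{i\in S}d_i(\theta)^{a_i}.
\]
Choose invertible $\F_q$-linear maps $g_1,g_2$ of $\F_q^B$, extended by the identity, as follows. Column $j$ of $g_2$ consists of ones. Row $j$ of $g_1$ has entry $\beta_i/(\theta-1)$ in each position $i\in S$, and its entries sum to zero. Then the $(j,j)$ entry of $g_1t_ag_2$ is $\tau(a)$, so
\[
e_S\,g_1t_ag_2\,e_S=d_j(\tau(a))\,e_S .
\]
Take $\tilde T$ as in Lemma~\ref{lem:support}, any lifts $\tilde g_1,\tilde g_2$, and an idempotent lift $f$ of $e_S$. Define
\begin{equation}\label{eq:family}
\Lambda_a=f\,\tilde g_1\,\tilde t_a\,\tilde g_2\,f .
\end{equation}
In the corner at $f$, this element lifts $d_j(\tau(a))$. We have $\tilde t_a=\prod_{i\in S}\bigl(1+a_i(\tilde d_i(\theta)-1)\bigr)$. By Lemma~\ref{lem:support}, $\Lambda_a$ is therefore a multilinear polynomial in $a$ of degree less than $k$. In particular,
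\begin{equation}\label{eq:sum}
\sum_{a\in\{0,1\}^S}(-1)^{|a|}\Lambda_a=0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
First pass to a minimal corner of size $s\lfloor N/s\rfloor$. Lemma~\ref{lem:split}, applied to its unit group, provides a subgroup to which Lemma~\ref{lem:support} applies. Form the family \eqref{eq:family}, choosing $f$ to give a minimal corner over $e_S$. From now on we work in that corner. Write $N$ for its size and $\Gamma$ for its unit group.

\smallskip\noindent\emph{Step 1: Factoring the family.}
By (E4), $\Lambda_a\in\Gamma$ for $a\ne0$. By \eqref{eq:sum}, $\Lambda_0$ lies in the ring spanned by $\Gamma$. So all members of the family act on $\bar V$. Write $\bar\Lambda(\tau)$ for $\bar\Lambda_a$ when $\tau=\tau(a)$. This function has degree less than $k$.

Apply Lemma~\ref{lem:split} to $\Gamma$. By Clifford's theorem, $\bar V$ is semisimple under the normal subgroup $K$. By Fact~\ref{fact:irreps},
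\[
\bar V=\bigoplus_\lambda E_\lambda\otimes M_\lambda ,
\]
where $K$ acts by $\rho=\bigoplus_\lambda\rho_\lambda\otimes1$ and $H$ acts on the nonzero multiplicity spaces $M_\lambda$. Thus, for $\tau\ne0$,
\begin{equation}\label{eq:factor}
\bar\Lambda(\tau)=\rho(d_j(\tau))\,\gamma(\tau),\qquad
\gamma(\tau)=\bigoplus_\lambda1\otimes\gamma_\lambda(\tau),
\end{equation}
with every $\gamma_\lambda(\tau)$ invertible.

\smallskip\noindent\emph{Step 2: Each $\lambda$ is almost constant.}
Fix a $\lambda$ that occurs, and let $c$ be its most frequent entry. Suppose at least $k$ entries differ from $c$. Since $N\ge3k$, some set of values then occupies between $k$ and $N-k$ positions. So $\lambda$ has at least $\binom Nk>D$ distinct permutations. All are weights, which is impossible. Hence fewer than $k$ entries differ from $c$. Since $\lambda$ takes every value from $0$ to $\lambda_1$, we also have $\lambda_1<k$.

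\smallskip\noindent\emph{Step 3: The constant is zero.}
Over $\overline{\F}_2$, the maps $d_j(\tau)$ are simultaneously conjugate to
\[
\operatorname{diag}(\tau,\tau^2,\dots,\tau^{2^{s-1}},1,\dots,1).
\]
A weight whose first $s$ entries equal $c$ gives a common eigenvector with eigenvalue $\tau^{c(q-1)}=1$ for $\tau\ne0$. By \eqref{eq:factor}, $\gamma_\lambda$ agrees on $\F_q^\times$ with a function of degree less than $k$.

Suppose $c\ge1$. Moving the zero entry of $\lambda$ into one of the first $s$ positions gives the eigenvalue $\tau^{-c2^i}$, for any $0\le i<s$. So each $\tau^{-c2^i}\gamma_\lambda(\tau)$ also agrees on $\F_q^\times$ with a function of degree less than $k$.

Every function on $\F_q^\times$ has a unique expansion in the powers $\tau^\mu$ with $0\le\mu<q-1$. Each bit of $\tau$ is a linear combination of the powers $\tau^{2^i}$. A function of degree less than $k$ therefore uses only exponents with fewer than $k$ binary ones. Choose an exponent $\mu$ that occurs in $\gamma_\lambda$. Then $\mu$ and all residues $\mu-c2^i\bmod(q-1)$ have fewer than $k$ ones.

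Doubling modulo $q-1$ rotates the $s$ bits of $\mu$ and preserves this property. As $s>2k^2$, these bits contain a cyclic run of $2k$ zeros. We may thus assume that $2^{2k}$ divides $\mu$. The residue of $\mu-c$ is $\mu-c$ if $\mu>0$, and $q-1-c$ if $\mu=0$. Since $1\le c<k$, in both cases it has ones in all positions $k,\dots,2k-1$. This contradiction proves $c=0$. Consequently $\sum_i\lambda_i<k^2$, and $\rho$ has degree less than $k^2$.

\smallskip\noindent\emph{Step 4: The singular member.}
Set $\gamma(0)=\sum_{\tau\ne0}\gamma(\tau)$. By Step~3 and (E2), $\gamma$ now has degree less than $k$ on $\F_q$. Both sides of \eqref{eq:factor} have degree less than $k^2+k<s$. By (E2), they also agree at $\tau=0$. Hence $f'=\Lambda_0^\infty$ lifts $e_j$ and satisfies
\[
\bar f'=\rho(e_j)\,\gamma(0)^\infty ,
\]
where the idempotent $\gamma(0)^\infty$ commutes with all values of $\rho$.

Let $\cN$ be generated by the elements $f'xf'$ with $x\in\Gamma_0$. By (E3), it is a subcover. Every $y\in\cN$ satisfies $\bar y=\rho(\psi(y))\gamma(0)^\infty$. So $\cN$ is polynomial, with $J$ the kernel of the action of its span on $\bar V$. The three passages to corners lost at most $s+s^2+s$ in size.
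\end{proof}

For a nonempty set $B$ of blocks, let $Z_B\le T$ be the group that multiplies all blocks in $B$ by a common nonzero scalar.

\begin{lemma}[Lifts absorbed by an erasure]\label{lem:absorb}
In a polynomial cover, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $\eps_B+J=\rho(e_B)$ and $\eps_B=\av(\tilde Z_B)$.
\item If $|B|\ge2$, every invertible $\F_2$-linear map $g$ of $\F_q^B$, extended by the identity, has a lift with $\tilde g\eps_B=\eps_B\tilde g=\eps_B$. If $g$ is $\F_q$-linear, this lift can also be chosen to commute with $\tilde Z_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z(\tau)$ multiply the blocks in $B$ by $\tau$. Its entries are affine in the bits of $\tau$. By (E2),
\[
\av(\tilde Z_B)+J=\sum_{\tau\ne0}\rho(z(\tau))=\rho(e_B).
\]
Applying this to single blocks and multiplying gives $\eps_B+J=\rho(e_B)$. Now use (E1).

(b) By Fact~\ref{fact:sz}, every invertible $\F_q$-linear map of $\F_q^B$ has a lift $y$ that centralizes $\tilde Z_B$. By (a), $y$ commutes with $\eps_B$. For $i\in B$, the element $y\tilde d_i(\tau)y^{-1}$ then centralizes $\tilde Z_B$ and is absorbed by $\eps_B$ on both sides. Conjugates of diagonal matrices generate $\GL_{|B|}(\F_q)$, which proves the $\F_q$-linear case.

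Both arguments remain valid if we change the $\F_q$-structure on one block, letting $\tau$ act there as $\tau^{2^t}$. So we obtain absorbed lifts of all maps $v_i\mapsto v_i+\alpha v_j^{2^t}$ with distinct $i,j\in B$. Every $\F_2$-linear map of $\F_q$ is a sum of maps $v\mapsto\alpha v^{2^t}$. We therefore obtain all elementary matrices over $\F_2$ between distinct blocks. Their commutators give the remaining elementary matrices, and these generate the whole group.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erase}]
For an ideal $I\subseteq J$, say that the cover is \emph{erasing modulo $I$} if each $e_i$ has a lift congruent to $\eps_i$ modulo $I$. By Lemma~\ref{lem:absorb}(a), this holds for $I=J$. We prove the following claim.

\begin{quote}
If $\cN$ is erasing modulo $I$, then some corner $f\cN f$ with $s$ fewer blocks is erasing modulo $(fIf)^2$.
\end{quote}

The lemma follows by applying the claim $\lceil\log(PD)\rceil$ times. Indeed, $J^{PD}=0$, since $J$ is nilpotent and $|V|\le2^{PD}$.

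\smallskip\noindent\emph{Step 1: The corner and its diagonal group.}
Choose a set $S$ of $s$ blocks. Multiply the given lifts of $e_i$ over $i\in S$, and let $f$ be the idempotent power. Then $f$ lifts $e_S$, and $f\equiv\eps_S\pmod I$. Put $I'=fIf$ and
\[
Y=\{u\in f\cN f:\ \psi(u)=\psi(f),\ u\equiv f \pmod{I'}\}.
\]
This is a normal $2$-subgroup of the unit group of the corner. For diagonal $t$ supported outside $S$, the map $t\mapsto f\tilde tf$ is a homomorphism modulo $Y$. By Fact~\ref{fact:sz}, the diagonal group of the corner has a lift $t\mapsto t'$ with $t'\equiv\tilde t\eps_S\pmod I$.

Fix a block $j\notin S$, and put $B=S\cup\{j\}$. Let $T'_j=\{d_j(\tau)':\tau\ne0\}$ and $\eps=\av(T'_j)$. Then $\eps\equiv\eps_B\pmod I$. We must find a lift of $e_j$ in the corner that equals $\eps$ modulo $I'^2$.

\smallskip\noindent\emph{Step 2: The family modulo $I'$.}
Form the family \eqref{eq:family} with this $f$, taking $\tilde g_1,\tilde g_2$ from the $\F_q$-linear case of Lemma~\ref{lem:absorb}(b). The product $\tilde g_1\tilde t_a\tilde g_2$ is absorbed by $\eps_B$. Hence, for every $a$,
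\begin{equation}\label{eq:absorbed}
\eps\Lambda_a\equiv\Lambda_a\eps\equiv\eps\pmod{I'} .
\end{equation}
The same product commutes with $\tilde Z_B$, and $T'_j$ agrees with $\tilde Z_B\eps_S$ modulo $I$. So $\Lambda_a$ commutes with $T'_j$ modulo $I'$. Their images under $\psi$ also commute.

From now on write $1$ for $f$. For $a\ne0$, the unit $\Lambda_a$ centralizes $T'_j$ modulo $Y$. By Fact~\ref{fact:sz},
\[
\Lambda_a=c_a(1+\delta_a),\qquad 1+\delta_a\in Y,
\]
where $c_a$ centralizes $T'_j$. In particular, $c_a$ commutes with $\eps$. By \eqref{eq:absorbed}, $\eps c_a\equiv\eps\pmod{I'}$.

\smallskip\noindent\emph{Step 3: Cancelling the error.}
Compute modulo $I'^2$. For $a\ne0$,
\[
\eps\Lambda_a(1-\eps)=\eps c_a\delta_a(1-\eps)=\eps\delta_a(1-\eps).
\]
Put $\delta=\sum_{a\ne0}(-1)^{|a|}\delta_a$. Then \eqref{eq:sum} gives $\eps\Lambda_0(1-\eps)=-\eps\delta(1-\eps)$. The product
\[
u=\prod_{a\ne0}(1+\delta_a)^{(-1)^{|a|}}
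\]
belongs to $Y$, and equals $1+\delta$ modulo $I'^2$. Using \eqref{eq:absorbed} for $a=0$, we find that $x=\Lambda_0u$ satisfies
\[
\eps x(1-\eps)=\eps\Lambda_0(1-\eps)+\eps\delta(1-\eps)=0 .
\]
Thus $x$ is block triangular with respect to $\eps$ and $1-\eps$, and so is $x^\infty$.

The element $x^\infty$ lifts $e_j$. By Lemma~\ref{lem:absorb}(a) in the corner, it agrees with $\eps$ modulo the nilpotent ideal $fJf$. Its two diagonal blocks are idempotents, so (E1) shows that they are $\eps$ and $0$. Hence $x^\infty=x^\infty\eps$.

Interchanging left and right, starting from factorizations $\Lambda_a=(1+\delta'_a)c_a$, gives a lift $y$ of $e_j$ with $y^\infty=\eps y^\infty$. Then $z=(y^\infty x^\infty)^\infty$ is an idempotent lift of $e_j$ with $z=\eps z\eps$. By (E1), $z=\eps$ modulo $I'^2$. As $j$ was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
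Identify a set $B$ of $3^\kappa\le k^2$ blocks with the leaves $\{0,1,2\}^\kappa$ of a ternary tree. Let $Q$ be generated by the cyclic rotations of the three subtrees at each internal node. It is a $3$-group that permutes blocks, so $TQ$ has odd order. Lift $TQ$ so that the lift contains $\tilde T$.

\smallskip\noindent\emph{Step 1: A symmetric merge.}
As $|B|$ is odd, $\F_q^B$ is the direct sum of the constant vectors and the vectors with sum zero. Let $Z$ act by nonzero scalars on the latter space, and trivially on the constants and on blocks outside $B$. It commutes with $Q$. Lift $ZQ$ so that the lift contains $\tilde Q$, and put $f=\av(\tilde Z)$.

The group $Z$ is conjugate to $Z_{B'}$ for a set $B'$ of $|B|-1$ blocks. By Fact~\ref{fact:sz} and Lemma~\ref{lem:absorb}(a), $f$ is conjugate to $\eps_{B'}$ by a unit of the cover. Since the cover is erasing, $f$ belongs to it. Its image $\psi(f)$ kills the sum-zero vectors and fixes the constants and all other blocks.

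For $\pi\in Q$, the lift $\tilde\pi$ commutes with $f$. So $\tilde\pi f$ is a unit of odd order in the corner at $f$. It also lifts the identity of that corner, so its order is a power of two. Therefore
\begin{equation}\label{eq:merge}
\tilde\pi f=f\tilde\pi=f\qquad(\pi\in Q).
\end{equation}

\smallskip\noindent\emph{Step 2: Pairing the interactions.}
Let $\Sigma=\{0,1\}^\kappa$, a set of $k$ leaves, and define
\[
y=f\prod_{i\in\Sigma}\tilde d_i(\theta)\,f=\sum_{X\subseteq\Sigma}\xi_X,\qquad
\xi_X=f\prod_{i\in X}(\tilde d_i(\theta)-1)\,f .
\]
We have $\xi_\emptyset=f$, and $\xi_\Sigma=0$ by Lemma~\ref{lem:support}. By \eqref{eq:merge}, $\xi_X$ depends only on the $Q$-orbit of $X$.

If $X\ne\emptyset,\Sigma$, then some node of the binary tree has exactly one subtree that meets $X$. Take the first such node in breadth-first order. Move the part of $X$ below it to its other binary subtree, keeping the same relative positions. This operation does not change the first such node, so it is an involution without fixed points. The other two ternary subtrees at the node do not meet $X$, so a rotation in $Q$ performs the move. Thus the remaining terms $\xi_X$ occur in equal pairs, and $y\in f+2f\cA f$.

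Put $x=y^{2^{p-1}}$. For $j\ge1$ we have
\begin{equation}\label{eq:square}
(1+2^jz)^2=1+2^{j+1}(z+2^{j-1}z^2).
\end{equation}
Hence $x\in f+2^pf\cA f$, and $x$ acts as the identity on $fV_1$.

\smallskip\noindent\emph{Step 3: The action on $U$.}
For $i\ne j$, the idempotent $(1-\eps_i)(1-\eps_j)$ vanishes on $U/2U$, and hence on $U$. So $\xi_X$ vanishes on $U$ when $|X|\ge2$. The $k$ singleton terms are equal. Therefore $y$ acts on $fU$ as $1+2^\kappa\xi$, where $\xi=\xi_{\{i\}}$ for any $i\in\Sigma$.

Modulo two, $\xi$ multiplies the constant vectors by $\theta+1$ and kills the blocks outside $B$. By \eqref{eq:square}, $x$ acts on $fU$ as $1+2^m\nu$, where $\nu$ is congruent to $\xi$ or to $\xi+\xi^2$ modulo two. Since $\theta\notin\F_2$, both are nonzero on the constants. Both kill the other blocks. So $\nu$ is neither $0$ nor $1$ modulo two.

Finally, conjugate $f$ and $x$ so that $f=\eps_{B'}$. This corner is erasing, with diagonal lifts $\tilde tf$ and erasures $\eps_if$ for $i\notin B'$.
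\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eliminate}]
Write the first state in homogeneous coordinates as $(h_1,1)\in V_1=R_p^{W+1}$. Then $\cS$ acts linearly on $V=V_1\oplus U$. By richness, its image in $\End(V)$ is a layer cover of size $N$. To apply an element of this cover to a configuration, we apply any preimage in $\cS$. This keeps the configuration in $\Omega$.

Apply Lemmas~\ref{lem:poly}, \ref{lem:erase}, and~\ref{lem:collision} in turn. We obtain an erasing subcover $\cN$, with $r$ blocks, and an element $x$ as in Lemma~\ref{lem:collision}. Let $\nu_0$ be the reduction of $\nu$ modulo two. It is not scalar, so $z$ and $\nu_0z$ are linearly independent for some $z$. Conjugating $x$ by a unit of $\cN$, we may assume that $z$ lies in block $1$ and $\nu_0z$ lies in block $2$. Put $B=\{2,\dots,r\}$.

\smallskip\noindent\emph{Step 1: Writing into the high-order bits.}
By richness, $\Omega$ has a point with $v\equiv z\pmod2$. Apply $\eps_B$. The resulting point has a first state $h_1^*$ and a value $v$, both fixed by $\eps_B$, and still $v\equiv z\pmod2$. Next apply $\eps_rx$. The first state remains $h_1^*$, while $v$ becomes $v_0+2^mv_1$, where
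\[
v_0=v+2^m\eps_B\nu v\in\eps_BU,\qquad
v_1=(\eps_r-\eps_B)\nu v\in U':=(\eps_r-\eps_B)U .
\]
The operator $\eps_r-\eps_B$ is idempotent. So $U'$ is a direct summand of $U$, and is free of rank $(r-2)s$. Also $v_1\equiv\nu_0z\ne0\pmod2$.

\smallskip\noindent\emph{Step 2: Freezing the first layer.}
Let
\[
\mathcal K=\{y\in\eps_r\cN\eps_r:\ y\eps_B=\eps_By=\eps_B\}.
\]
Every element of this semigroup fixes $h_1^*$ and $v_0$, and preserves $U'$. It contains $\eps_r\tilde g\eps_r$ for each lift $\tilde g$ in Lemma~\ref{lem:absorb}(b). By (E3), it induces every endomorphism of $U'/2U'$.

Take the preimage of $\mathcal K$ in $\cS$, and substitute $h_1=h_1^*$ in the updates of the other layers. We obtain a semigroup of cascade maps on these layers and on $U'/2^{P'-m}U'$. It preserves
\[
\Omega'=\{(h_2,\dots,h_{L'},v'):\ (h_1^*,h_2,\dots,h_{L'},v_0+2^mv')\in\Omega\}.
\]
On $\Omega'$, the states determine $2^mv'$, and hence determine $v'$ modulo $2^{P'-m}$. Step~1 supplies a point with $v'$ nonzero modulo two. This is the required rich tracker.

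The total loss in size is at most $s^2+2s+s^2\lceil\log(PD)\rceil+k^2s+2s$. Since $s<4k^2$ and $D<w^k$, this is at most $C_0k^5\log(2Pw)$ for an absolute constant $C_0$.
\end{proof}

\section{Deferred Proof of the Matching Construction}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Encoding.}
For $z\in\Z^w$, let $\Enc(z)$ list the residues modulo $2^p$ of
\[
\binom z\alpha=\prod_{i=1}^w\binom{z_i}{\alpha_i},\qquad 1\le|\alpha|\le k .
\]
There are $\binom{w+k}{k}-1$ of these. For integral $A$ and $b$, each $\binom{Az+b}{\alpha}$ is an integer-valued polynomial in $z$ of degree at most $k$. By Newton's interpolation formula, it is an integer combination of the $\binom z\beta$ with $|\beta|\le k$. So $\Enc(Az+b)$ is an affine function of $\Enc(z)$ over $R_p$, with coefficients determined by $A$ and $b$.

\smallskip\noindent\textbf{Decoding.}
The $wk$ coordinates $\binom{z_i}{j}$ with $1\le j\le k$ give the elements $(1+X)^{z_i}$ of $R_p[X]/(X^{k+1})$. The $2$-adic valuation of $\binom{2^a}{j}$ is $a-v_2(j)$ for $1\le j\le2^a$. Hence $1+X$ has order exactly $M=2^{p+\kappa}$, and these coordinates determine $z\bmod M$.

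\smallskip\noindent\textbf{Layers.}
Choose nonnegative integer representatives for the initial state and the coefficients $A_t,b_t$ of the simulated machine. Run its recurrence $v_t=A_tv_{t-1}+b_t$ over $\Z$. For $1\le\ell\le L$, write
\[
v_t=r_{\ell,t}+M^{\ell-1}z_{\ell,t},\qquad r_{\ell,t}\in\{0,\dots,M^{\ell-1}-1\}^w .
\]
Then
\[
z_{\ell,t}=A_tz_{\ell,t-1}+\left\lfloor\frac{A_tr_{\ell,t-1}+b_t}{M^{\ell-1}}\right\rfloor .
\]
Layer $\ell$ stores $\Enc(z_{\ell,t})$ and a copy of the $wk$ decoding coordinates of $\Enc(z_{\ell,t-1})$. Its readout passes on its input, together with both decoded digits. The input of layer $\ell$ thus determines the token and $r_{\ell,t-1}$. Given this input, its update is affine.

Since $M^L\ge2^P$, the last readout can recover $v_t\bmod2^P$ and produce the simulated output. The last layer needs no copy of its previous digit, which gives the bound for $L=1$.
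\end{proof}

\section{Deferred Proof of the Bounds at Every Width}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
A \emph{section} of a group is a quotient of a subgroup. We use the standard fact that if a finite semigroup maps onto a group, then so does one of its subgroups: take a maximal subgroup of its minimal ideal.

Take the first tracker of Lemma~\ref{lem:tracker}, and let $G$ be a group of affine permutations of $R_P^w$. Some subgroup of $\cS$, with identity $f$, maps onto $G$. Let $\Pi_0$ be the permutation group that it induces on $f\Omega$. Every value of $v$ occurs in $f\Omega$, so $G$ is a quotient of $\Pi_0$. Let $\Pi_\ell$ be the normal subgroup that leaves the first $\ell$ states of every point unchanged. Then $\Pi_L=1$.

Fix a value of $(h_1,\dots,h_{\ell-1})$. The group $\Pi_{\ell-1}$ permutes the accompanying values of $h_\ell$ by restrictions of affine maps. This permutation group is an image of a semigroup of affine maps, and hence of a group of affine maps with some identity $e$. In homogeneous coordinates, $x\mapsto x+1-e$ embeds that group in the affine group $\AGL_W(R_p)$. Therefore $\Pi_{\ell-1}/\Pi_\ell$ embeds in a direct product of sections of $\AGL_W(R_p)$.

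\smallskip\noindent\emph{The bound $W\ge w$.}
It follows that every simple quotient of $G$ is a section of $\AGL_W(R_p)$. The kernel of $\AGL_W(R_p)\to\GL_W(\F_2)$ is a $2$-group. So every such quotient of order greater than two is a section of $\GL_W(\F_2)$. For $w\ge3$, take $G=\GL_w(R_P)$ and its simple quotient $\GL_w(\F_2)$. Comparing orders gives $W\ge w$. For $w=2$, take $G$ of order three. The case $w=1$ is immediate.

\smallskip\noindent\emph{The bound $W\ge k$.}
Put $j=\lfloor\log W\rfloor$. A $2$-element of $\AGL_W(R_p)\le\GL_{W+1}(R_p)$ is unipotent modulo two. Since $2^{j+1}\ge W+1$, its $2^{j+1}$-th power is the identity modulo two. By \eqref{eq:square}, its order divides $2^{p+j}$. So every $2$-element of $\Pi_0$, and hence of $G$, has order dividing $2^{L(p+j)}$. Take $G$ generated by a translation of order $2^P$. Then $P\le L(p+j)$, which gives $j\ge\kappa$ and $W\ge k$.

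Finally, if $p\ge P$, one layer of width $w$ can run the simulated recurrence modulo $2^p$ and reduce modulo $2^P$ in its readout. Any further layers pass on their input.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arsovski(2024)]{arsovski2024}
B.~Arsovski. The $p$-adic Kakeya conjecture. \emph{Journal of the American Mathematical Society}, 37, 2024.

\bibitem[Aschbacher(2000)]{aschbacher2000}
M.~Aschbacher. \emph{Finite Group Theory}. Second edition, Cambridge University Press, 2000.

\bibitem[Beigel et~al.(1990)]{beigel1990}
R.~Beigel, J.~Gill, and U.~Hertrampf. Counting classes: Thresholds, parity, mods, and fewness. In \emph{STACS}, 1990.

\bibitem[Buntrock et~al.(1992)]{buntrock1992}
G.~Buntrock, C.~Damm, U.~Hertrampf, and C.~Meinel. Structure and importance of logspace-MOD class. \emph{Mathematical Systems Theory}, 25, 1992.

\bibitem[Chakrabarti et~al.(2026)]{chakrabarti2026}
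S.~Chakrabarti, T.~Pitassi, and J.~Alman. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.

\bibitem[Dhar and Dvir(2021)]{dhar2021}
M.~Dhar and Z.~Dvir. Proof of the Kakeya set conjecture over rings of integers modulo square-free $N$. \emph{Combinatorial Theory}, 1, 2021.

\bibitem[Eilenberg and Mac~Lane(1954)]{eilenberg1954}
S.~Eilenberg and S.~Mac~Lane. On the groups $H(\Pi,n)$, II: Methods of computation. \emph{Annals of Mathematics}, 60, 1954.

\bibitem[Elsheikh et~al.(2014)]{elsheikh2014}
M.~Elsheikh, A.~Novocin, and M.~Giesbrecht. Ranks of quotients, remainders and $p$-adic digits of matrices. arXiv:1401.6667, 2014.

\bibitem[Feit and Tits(1978)]{feit1978}
W.~Feit and J.~Tits. Projective representations of minimum degree of group extensions. \emph{Canadian Journal of Mathematics}, 30, 1978.

\bibitem[Green(1980)]{green1980}
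J.~A. Green. \emph{Polynomial Representations of $\GL_n$}. Lecture Notes in Mathematics 830, Springer, 1980.

\bibitem[Gu and Dao(2024)]{gu2024}
A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state spaces. In \emph{COLM}, 2024.

\bibitem[Gu et~al.(2022)]{gu2022}
A.~Gu, K.~Goel, and C.~R\'e. Efficiently modeling long sequences with structured state spaces. In \emph{ICLR}, 2022.

\bibitem[Kleidman and Liebeck(1990)]{kleidman1990}
P.~Kleidman and M.~Liebeck. \emph{The Subgroup Structure of the Finite Classical Groups}. Cambridge University Press, 1990.

\bibitem[Krohn and Rhodes(1965)]{krohn1965}
K.~Krohn and J.~Rhodes. Algebraic theory of machines, I. \emph{Transactions of the American Mathematical Society}, 116, 1965.

\bibitem[Landazuri and Seitz(1974)]{landazuri1974}
V.~Landazuri and G.~M. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. \emph{Journal of Algebra}, 32, 1974.

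\bibitem[Mazorchuk and Steinberg(2012)]{mazorchuk2012}
V.~Mazorchuk and B.~Steinberg. Effective dimension of finite semigroups. \emph{Journal of Pure and Applied Algebra}, 216, 2012.

\bibitem[Merrill et~al.(2024)]{merrill2024}
W.~Merrill, J.~Petty, and A.~Sabharwal. The illusion of state in state-space models. In \emph{ICML}, 2024.

\bibitem[Sarrof et~al.(2024)]{sarrof2024}
Y.~Sarrof, Y.~Veitsman, and M.~Hahn. The expressive capacity of state space models: A formal language perspective. In \emph{NeurIPS}, 2024.

\bibitem[Shakerinava et~al.(2026)]{shakerinava2026}
M.~Shakerinava, B.~Khavari, S.~Ravanbakhsh, and S.~Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

\bibitem[Steinberg(1963)]{steinberg1963}
R.~Steinberg. Representations of algebraic groups. \emph{Nagoya Mathematical Journal}, 22, 1963.

\bibitem[Zubi\'c et~al.(2026a)]{zubic2026a}
N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza. On the expressive power and limitations of multi-layer SSMs. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2604.14501.

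\bibitem[Zubi\'c et~al.(2026b)]{zubic2026b}
N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza. When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155, 2026.

\end{thebibliography}

\end{document}
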